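# Optimal Optimality-Gap Rates for Structured Non-Convex Federated Learning with Contrastive Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fu, Yang, Hu and Bao bound the optimality gap of their algorithm pFedMo by $\mathcal O(1/T)$, but only above an accuracy threshold. In this paper, we determine the best gap attainable in their system with $T$ local iterations and $K\ge3$ aggregations. We assume exact gradients, $\beta$-smooth losses, and a $\kappa$-quasar-convex global loss with a minimizer within distance $B$ of the initial model. No loss needs to be convex. Let $\delta$ be the smallest gradient diversity among the workers and the aggregator's public loss. A new algorithm, ProbeMo, has expected gap of order
$$\min\Big\{\beta B^2,\ \frac{\beta B^2}{\kappa^2T^2}+\min\Big\{\frac{\delta B}{\kappa\sqrt K},\frac{\beta B^2}{\kappa^2K^2}\Big\}\Big\},$$
provided the parties that train a model include one with diversity $\delta$. In high dimension, if no worker holds more than two thirds of the data, no randomized algorithm improves on this by more than a constant factor. If quasar-convexity is replaced by gradient domination with constant $B$, the optimal rate under the same restrictions is $\beta B^2/T+\min\{\delta B,\beta B^2/K\}$.

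**Index Terms**—Federated learning, Momentum, Quasar-convexity, Minimax rate

## 1 Introduction

Federated Learning (FL) trains one model on data that stay with many workers. To save communication, the workers perform $\tau$ local iterations between aggregations. Their data are non-i.i.d., so each local iteration follows a biased gradient.

Fu et al. [1] address this bias with pFedMo, which combines Nesterov momentum with a representation model trained on public data at the aggregator. Their main result, Theorem 3, is stated for smooth non-convex losses:
$$F(x_+^T)-F(x^*)\le\frac{1}{T\Big(\omega\alpha\sigma^2-\frac{\rho(f(\tau)+2\mu\eta\rho\varphi\pi)}{\tau\varepsilon^2}\Big)}.\tag{1}$$
It requires the denominator to be positive and the gap to be at least $\varepsilon$. It therefore certifies no accuracy below a positive threshold. The threshold involves a drift term $f(\tau)$, which grows with $\tau$ and with the *sum* of the workers' gradient diversities. Also, momentum does not improve the order $1/T$, and the representation model appears as an additional error term.

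We ask for the best possible bound on the same quantity in the same system, allowing the algorithm to change. Some condition on the global loss is needed: our lower bound shows that the three assumptions listed in [1] permit no dimension-free guarantee that tends to zero. The analysis of Wang et al. [2], which [1] follows, uses convexity through the inequalities
$$F(x)-F(x^*)\le\langle\nabla F(x),x-x^*\rangle\le\|\nabla F(x)\|\,\|x-x^*\|.$$
We study a non-convex relaxation of each of these two bounds, namely quasar-convexity and gradient domination. The appendices of [1] were not available to us, so we compare only with the statement of (1).

Our contributions, all for exact gradients, smooth losses and $K\ge3$, are as follows.

- For a quasar-convex global loss, ProbeMo attains the rate in the abstract (Theorem 3). The threshold disappears, and $1/T$ becomes $1/T^2$. The sum of the diversities is replaced by their minimum over the parties that train a model, so a good public dataset provably helps.
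- This rate is optimal in $T,K,\beta,B,\delta$ and $\kappa$ simultaneously, with no logarithmic gap (Theorem 4). The lower bound covers all randomized algorithms in high dimension, when no worker holds more than two thirds of the data.
- Under gradient domination and the same restrictions, the optimal rate is $\beta B^2/T+\min\{\delta B,\beta B^2/K\}$ (Theorem 5). In this class, acceleration is impossible and a plateau at $\delta B$ is unavoidable.

Section 2 reviews related work and Section 3 presents the algorithm. Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2 Related Work

### 2.1 Federated Learning on Non-i.i.d. Data

For convex worker losses and exact gradients, Woodworth et al. [3] bound the gap of local gradient descent by
$$\mathcal O\big(\beta B^2/T+(\beta\delta_{\max}^2B^4)^{1/3}/K^{2/3}\big),\tag{2}$$
where $\delta_{\max}$ is the largest diversity. If diversity is bounded only at the optimum, $\beta B^2/K^2$ is optimal among zero-respecting methods [4]. Recent sharper analyses assume similar Hessians [5], [6], which we do not. For convex Lipschitz workers, primal-dual methods with enough local work converge at rate $1/K$ [7]. Our lower bounds use non-convex instances and do not apply to that smaller class.

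For general non-convex losses, the usual guarantees concern gradient norms rather than the gap [8], [9]. Server-side and auxiliary data are studied in [10], [11]. To our knowledge, no published work gives the minimax gap for either of the two classes considered here.

### 2.2 Momentum beyond Convexity

Quasar-convexity arose in the learning of linear dynamical systems [12]. On one machine, Hinder et al. [13] attain $\beta B^2/(\kappa T)^2$ up to logarithms and prove a corresponding lower bound for deterministic methods. Wang and Wibisono [14] remove the logarithm using the continuized momentum of Even et al. [15]. Our momentum step and its potential function come from [14], [15]. Yue et al. [16] rule out acceleration under the Polyak–Łojasiewicz condition, a relative of gradient domination.

Correcting a cheap biased gradient at random times is the idea of multilevel gradient estimators [17], [18]. We fit this idea to a fixed aggregation schedule and remove the need to know $\delta$ and $B$.

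Our lower bound uses the gated chain of Carmon et al. [19], the odd-even split of Arjevani and Shamir [20], a smooth progress indicator in the style of [21], and random rotations as in [22]. The new construction combines a coordinatewise monotone chain with a large final drop. It is quasar-convex with the sharp parameter, and it splits among workers with a diversity independent of its length.

## 3 Algorithm Design

### 3.1 Problem Formulation

There are $N$ workers and one aggregator, which we call *parties*. Worker $i$ holds $D_i$ of the $D$ samples, and the goal is
$$\min_{x\in\mathbb R^d}F(x)\triangleq\sum_{i=1}^N\frac{D_i}{D}F_i(x).$$
The aggregator holds a representation loss $F_r$ defined by its public data.

An *algorithm* runs for $K$ rounds, and $T=K\tau$. In each round, every party makes at most $\tau$ adaptive queries for the value and gradient of its own loss. The round ends with an aggregation, at which arbitrary messages are exchanged. The output $\hat x$ depends on these messages and a random seed.

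**TABLE 1: Key Notations**

| Symbol | Meaning |
|---|---|
| $\tau,\ K,\ T$ | aggregation period, aggregations, local iterations |
| $G(x)$ | optimality gap $F(x)-F(x^*)$ |
| $\mathcal A$ | set of anchors, the parties that train models |
| $m$ | largest number of steps between corrections in a run |
| $\theta_t$ | random clock at step $t$ |
| $x^t,\ y^t,\ v^t$ | query point, model, momentum point |

### 3.2 ProbeMo Algorithm

Let $K\ge3$, $P=\lfloor(K-1)/2\rfloor$ and $I=\lfloor\log_2(\tau+1)\rfloor$. Choose a nonempty set $\mathcal A$ of parties with $|\mathcal A|I\le\tau$. A single anchor is always allowed, and all parties can be anchors if $\tau\ge(N+1)I$.

Each anchor $a$ trains $I$ personalized models, one for each cap $m\in\{1,2,4,\dots,2^{I-1}\}$. We call the pair $(a,m)$ a *run*. It lasts $M=\lceil P(m+1)/2\rceil$ steps.

#### 3.2.1 Worker Update

Each run has a random *schedule* with two independent parts.

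- The clock $0=\theta_0<\theta_1<\cdots$ has independent exponential increments of mean 1.
- The steps are divided into consecutive segments with independent lengths $L_1,L_2,\dots$, uniform on $\{1,\dots,m\}$. The last step of each segment is a *probe*.

Before training, the schedule is redrawn until the event
$$\mathcal E=\{\theta_M\ge M/2,\ \ L_1+\dots+L_P\ge M\}$$
holds. Starting from $y^0=v^0=x^0$, the anchor computes
$$x^t=v^{t-1}+(\theta_{t-1}/\theta_t)^{2/\kappa}(y^{t-1}-v^{t-1}),\tag{3}$$
$$y^t=x^t-\frac{g^t}{\beta},\qquad v^t=v^{t-1}-\frac{\kappa\theta_t}{2\beta}g^t.\tag{4}$$
If $t$ is not a probe, then $g^t=\nabla F_a(x^t)$.

#### 3.2.2 Aggregator Update

At a probe, the run waits while all workers evaluate their losses at $x^t$. If the segment has length $L$, the aggregator returns
$$g^t=\nabla F_a(x^t)+(m-L+1)\big(\nabla F(x^t)-\nabla F_a(x^t)\big).\tag{5}$$
The second term contrasts the global gradient with the anchor's gradient. Its weight is the reciprocal of the probability that a segment which has reached position $L$ ends there.

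#### 3.2.3 Score Function

The candidates are $x^0$ and the final models $y^M$ of all runs. The score of a candidate is its global loss, and the candidate with the lowest score is returned.

**Algorithm 1: ProbeMo**

**Input:** $x^0,\tau,K,\beta,\kappa,\mathcal A$. **Output:** $\hat x$.

1. Draw the schedule of every run, conditioned on $\mathcal E$.
2. For $k=1,\dots,P$:
   - In round $2k-1$, each unfinished run advances to its $k$th probe, or finishes at step $M$ if that comes first.
   - In round $2k$, the workers evaluate all probes. These steps are completed by (5) and (4).
3. In round $2P+1$, the workers evaluate all final models. Return the best candidate.

The query budget is respected. In the first kind of round, an anchor makes at most $1+2+\dots+2^{I-1}\le\tau$ queries. In the other rounds, a worker makes at most $|\mathcal A|I\le\tau$ queries. The event $\mathcal E$ ensures that every run finishes. The value $F(x^0)$ is obtained at the first probe of a run with $m=1$.

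## 4 Theoretical Results

### 4.1 Preliminaries

The first three assumptions are those of [1], extended to $i\in\{1,\dots,N,r\}$.

**Assumption 1.** *($\rho$-Lipschitz).* Each $F_i$ is $\rho$-Lipschitz.

**Assumption 2.** *($\beta$-smooth).* Each $\nabla F_i$ is $\beta$-Lipschitz.

**Assumption 3.** *(Bounded diversity).* $\|\nabla F_i(x)-\nabla F(x)\|\le\delta_i$ for all $x$ and $i$.

We allow $\delta_i=\infty$, so the public data may be useless, and we define $\delta\triangleq\min_i\delta_i$. Our upper bounds do not use Assumption 1.

Let $x^*$ be a global minimizer of $F$. We impose one of the following conditions, on the global loss only.

**Assumption 4.** *(Quasar-convexity).* $\|x^0-x^*\|\le B$, and for some $\kappa\in(0,1]$,
$$\kappa\,G(x)\le\langle\nabla F(x),x-x^*\rangle\quad\text{for all }x.$$

**Assumption 5.** *(Gradient domination).* $G(x)\le B\|\nabla F(x)\|$ whenever $F(x)\le F(x^0)$.

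Convex and star-convex losses satisfy the inequality of Assumption 4 with $\kappa=1$. We write
$$\mathcal R(\delta)=\min\Big\{\beta B^2,\ \frac{\beta B^2}{\kappa^2T^2}+\min\Big\{\frac{\delta B}{\kappa\sqrt K},\frac{\beta B^2}{\kappa^2K^2}\Big\}\Big\}.$$

### 4.2 Virtual Update

The *virtual run* follows (3)–(5) for $M$ steps with an unconditioned schedule. It may need more than $K$ rounds, but its gradient estimates are unbiased. The real run is the virtual run conditioned on $\mathcal E$. We analyze the virtual run first, and then pay a constant factor for the conditioning.

Let $\mathcal F_t$ be generated by the clock values and probe indicators of steps $1,\dots,t$.

### 4.3 Convergence Analysis

We first bound the effect of the momentum step. This is the argument of [14], [15], written for a single step.

**Theorem 1.** *Under Assumptions 2 and 4, the virtual run satisfies*
$$\mathbb E\Big[\theta_t^2G(x^t)-\frac{2\theta_t}{\kappa}\langle\nabla F(x^t),v^{t-1}-x^*\rangle\,\Big|\,\mathcal F_{t-1}\Big]\le\theta_{t-1}^2G(y^{t-1}).$$

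*Proof.* See Appendix A. □

Next we bound the gap of one real run.

**Theorem 2.** *Under Assumptions 2–4, the real run $(a,m)$ satisfies*
$$\mathbb E\,G(y^M)\le80\Big(\frac{4\beta B^2}{\kappa^2P^2m^2}+\frac{Pm(m-1)\delta_a^2}{\beta}\Big),$$
*where the second term is zero for $m=1$.*

*Proof.* See Appendix B. □

The score function balances these two terms, which gives the main result.

**Theorem 3.** *Suppose Assumptions 2–4 hold, $K\ge3$ and $\tau\ge1$. There is an absolute constant $C_1$ such that Algorithm 1 satisfies*
$$\mathbb E\,F(\hat x)-F(x^*)\le C_1\,\mathcal R\Big(\min_{a\in\mathcal A}\delta_a\Big).$$
*In particular, the bound is $C_1\mathcal R(\delta)$ if $\mathcal A$ contains a party of smallest diversity.*

*Proof.* See Appendix C. □

Unlike (1), this bound tends to zero as $K$ grows, for every $\tau$. It is $\mathcal O(1/T^2)$ for fixed $\tau$. It also improves both terms of (2), without convexity of any loss, because for $\kappa=1$ a weighted geometric mean gives
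$$\min\Big\{\frac{\delta B}{\sqrt K},\frac{\beta B^2}{K^2}\Big\}\le\frac{(\beta\delta^2B^4)^{1/3}}{K}.$$

The next theorem shows that the rate cannot be improved.

**Theorem 4.** *Let $K,\tau\ge1$, $\kappa\in(0,1]$, $\rho\ge\beta B$ and $\max_iD_i/D\le2/3$, and fix any diversity bounds $\delta_i$. In every sufficiently large dimension, each randomized algorithm has an instance satisfying Assumptions 1–4 on which*
$$\mathbb E\,F(\hat x)-F(x^*)\ge c_1\mathcal R(\delta),$$
*where $c_1>0$ is an absolute constant. The bound also holds for pFedMo, however its scores are obtained.*

*Proof.* See Appendices D and E. □

Taking $\kappa=1/T$ gives a gap of at least $c_1\beta B^2$, on a loss whose stationary points are all global minimizers. Thus Assumptions 1–3 alone imply no dimension-free rate for the gap, even relative to a local minimum.

Finally, we consider the condition that controls only the length of the gradient.

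**Theorem 5.** *Let $\mathcal R'=\beta B^2/T+\min\{\delta B,\beta B^2/K\}$. Under Assumptions 2, 3 and 5, a deterministic algorithm that knows $\beta$, $B$ and the $\delta_i$ achieves $G(\hat x)\le7\mathcal R'$.*

*Conversely, let $\rho\ge\beta B$ and $\max_iD_i/D\le2/3$. In every sufficiently large dimension, each randomized algorithm has an instance satisfying Assumptions 1–3 and 5 with $\mathbb E\,G(\hat x)\ge c_2\mathcal R'$, where $c_2>0$ is an absolute constant.*

*Proof.* See Appendix F. □

Under Assumption 5, the error $\delta B$ caused by non-i.i.d. data persists for about $\beta B/\delta$ aggregations. Under Assumption 4 with $\kappa=1$, it decreases at least as fast as $K^{-1/2}$.

## 5 Conclusion

We have determined, up to absolute constants, the dimension-free minimax gap in the system of [1] for two non-convex classes. For quasar-convex global losses, ProbeMo replaces the conditional $\mathcal O(1/T)$ bound by an accelerated bound with no accuracy threshold. This guarantee is for ProbeMo and does not extend to pFedMo. It assumes exact gradients and known $\beta$ and $\kappa$. We have not treated stochastic gradients, or the optimal rate when $\rho<\beta B$.

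## Appendix A: Proof of Theorem 1

The gradients are Lipschitz and the weights in (5) are at most $m$. Hence all iterates are bounded by polynomials in $\theta_M$, and all expectations below are finite.

Condition on $\mathcal F_{t-1}$, and write $v=v^{t-1}$. For $s\ge\theta_{t-1}$, define
$$x(s)=v+(\theta_{t-1}/s)^{2/\kappa}(y^{t-1}-v),\qquad\psi(s)=s^2G(x(s)).$$
For $t=1$, the path is constantly $x^0$. In all cases $x'(s)=\frac{2}{\kappa s}(v-x(s))$, so Assumption 4 gives
$$\psi'(s)=2sG(x(s))+\frac{2s}{\kappa}\langle\nabla F(x(s)),v-x(s)\rangle\le\frac{2s}{\kappa}\langle\nabla F(x(s)),v-x^*\rangle.$$
The increment $\theta_t-\theta_{t-1}$ has density $e^{-u}$ on $u>0$. Integration by parts yields
$$\mathbb E\,\psi(\theta_t)-\psi(\theta_{t-1})=\mathbb E\,\psi'(\theta_t).$$
Since $x(\theta_{t-1})=y^{t-1}$ and $x(\theta_t)=x^t$, the claim follows. □

## Appendix B: Proof of Theorem 2

Consider the virtual run, and let $\mathbb E_t$ denote expectation given $\mathcal F_{t-1}$ and $\theta_t$. The position $j$ of step $t$ in its segment is determined by $\mathcal F_{t-1}$. The step is a probe with conditional probability $1/(m-j+1)$. By (5),
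$$\mathbb E_tg^t=\nabla F(x^t),\qquad\mathbb E_t\|g^t-\nabla F(x^t)\|^2\le(m-j)\delta_a^2\le\varsigma^2\triangleq(m-1)\delta_a^2.$$
Write $\nabla_t=\nabla F(x^t)$. Smoothness and (4) give
$$\mathbb E_tG(y^t)\le G(x^t)-\frac{\|\nabla_t\|^2-\varsigma^2}{2\beta},$$
$$\frac{2\beta}{\kappa^2}\Big(\mathbb E_t\|v^t-x^*\|^2-\|v^{t-1}-x^*\|^2\Big)\le-\frac{2\theta_t}{\kappa}\langle\nabla_t,v^{t-1}-x^*\rangle+\theta_t^2\frac{\|\nabla_t\|^2+\varsigma^2}{2\beta}.$$

Let $V_t=\theta_t^2G(y^t)+\frac{2\beta}{\kappa^2}\|v^t-x^*\|^2$. Multiply the first inequality by $\theta_t^2$, add the second, and apply Theorem 1. This gives
$$\mathbb EV_t\le\mathbb EV_{t-1}+\varsigma^2\,\mathbb E\theta_t^2/\beta.$$
Since $\mathbb E\theta_t^2=t(t+1)$ and $\sum_{t\le M}t(t+1)\le2M^3$,
$$\mathbb E\big[\theta_M^2G(y^M)\big]\le\frac{2\beta B^2}{\kappa^2}+\frac{2\varsigma^2M^3}{\beta}.$$

The clock $\theta_M$ has mean and variance $M$. Cantelli's inequality gives $\Pr(\theta_M<M/2)\le4/(4+M)\le4/5$. The integer $L_1+\dots+L_P$ is symmetric about $P(m+1)/2$, so it is at least $M$ with probability at least $1/2$. By independence, $\Pr(\mathcal E)\ge1/10$. Since $G\ge0$,
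$$\mathbb E[G(y^M)\mid\mathcal E]\le\frac{40}{M^2}\mathbb E\big[\theta_M^2G(y^M)\big]\le80\Big(\frac{\beta B^2}{\kappa^2M^2}+\frac{\varsigma^2M}{\beta}\Big).$$
The theorem follows from $Pm/2\le M\le Pm$. □

## Appendix C: Proof of Theorem 3

Let $a$ be the anchor of smallest diversity. Put $X=4\beta B^2/(\kappa P)^2$ and $Y=P\delta_a^2/\beta$. The output is at least as good as every candidate, so for every cap $m$,
$$\mathbb E\,G(\hat x)\le80\big(X/m^2+Ym(m-1)\big).$$

If $X<Y$, take $m=1$. The bracket equals $X=\min\{X,\sqrt{XY}\}$.

If $X\ge Y$, take the largest cap $m\le(X/Y)^{1/4}$, where this bound is infinite for $Y=0$. Then $Ym^2\le\sqrt{XY}\le X$. If $m=2^{I-1}$, then $m>\tau/4$ and $X/m^2\le16X/\tau^2$. Otherwise $2m>(X/Y)^{1/4}$ and $X/m^2\le4\sqrt{XY}$.

In all cases,
$$\mathbb E\,G(\hat x)\le80\big(16X/\tau^2+5\min\{X,\sqrt{XY}\}\big).$$
Since $P\ge K/4$, we have $X\le64\beta B^2/(\kappa K)^2$ and $\sqrt{XY}\le4\delta_aB/(\kappa\sqrt K)$. Finally, $G(\hat x)\le G(x^0)\le\beta B^2/2$. □

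## Appendix D: The Hard Instances

We take $x^0=0$. The letter $c$ denotes absolute constants that may change between occurrences. Fix two infinitely differentiable, nondecreasing functions $\Psi,\Phi:\mathbb R\to[0,1]$ such that:

- $\Psi=0$ on $(-\infty,1]$ and $\Psi=1$ on $[2,\infty)$.
- $\Phi=0$ on $(-\infty,-3]$, $\Phi=1$ on $[3,\infty)$, $\Phi'\ge1/6$ on $[-2,2]$, and $\Phi$ is concave on $[2,\infty)$.

For example, let $\Phi'$ be a smooth even density that is constant on $[-2,2]$ and decreases to zero on $[2,3]$. Since $\Psi\ge0$ has a bounded second derivative, $\Psi'^2\le c\Psi$. The function $\Xi(t)=\int_{-\infty}^t\Psi$ is convex and satisfies $\Xi(t)\le(t-1)_+\Psi(t)$.

### D.1 The Global Loss

Let $n\ge2$, $b\ge6\sqrt n$ and $\lambda\in(0,1]$. For $z\in\mathbb R^n$, with the convention $z_0=2$, define
$$C(z)=\sum_{j=1}^n\big[\Xi(-z_j)+1-\Psi(z_{j-1})\Phi(z_j)\big].$$
Define $Q$ by $Q(b)=0$ and
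$$Q'(t)=\begin{cases}-\min\{(t-1)_+,\ \lambda(b-t)\},&t\le b,\\ \lambda\min\{t-b,\ b\},&t\ge b.\end{cases}$$
Let $t_0\le(b+1)/2$ solve $t_0-1=\lambda(b-t_0)$. The function $Q$ is constant on $(-\infty,1]$, nonincreasing up to $b$, and convex on $[t_0,\infty)$. In particular, $Q'(t)(t-b)\ge0$ for all $t$, and
$$Q(t)\le Q'(t)(t-b)\ \ \text{for }t\ge t_0,\qquad Q'(t)\le-1\ \ \text{for }2\le t\le t_0.\tag{6}$$
Integrating $Q'$ over $[(b+1)/2,b]$ and over $[1,b]$ gives
$$\lambda b^2/12\le\lambda(b-1)^2/8\le Q(0)\le\lambda b^2/2.\tag{7}$$

Set
$$H(z)=C(z)+Q(z_n),\qquad z^*=(b/\sqrt n,\dots,b/\sqrt n,\ b).$$
Then $H\ge0=H(z^*)$ and $\|z^*\|\le2b$. The partial derivatives of $C$ are bounded, and its Hessian is tridiagonal with bounded entries. Also, $Q'$ is 1-Lipschitz and $|Q'|\le b$. Hence $H$ is $c$-smooth and $cb$-Lipschitz.

**Lemma 1.** *For all $z$, $\langle\nabla H(z),z-z^*\rangle\ge0$. Moreover:*

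*(a) If $b\ge24\kappa n^{3/2}$ and $\lambda\le1/(12\kappa b\sqrt n)$, then $\kappa H(z)\le\langle\nabla H(z),z-z^*\rangle$ for all $z$.*

*(b) If $b\ge6n$ and $\lambda=1/(3b)$, then $H(0)\le b/3$, and $H(z)\le2b\|\nabla H(z)\|$ whenever $H(z)\le b/3$.*

*Proof.* Let $p=-\nabla C(z)$. Then
$$p_j=\Psi(-z_j)+\Psi(z_{j-1})\Phi'(z_j)+\Psi'(z_j)\Phi(z_{j+1})\ge0,$$
where the last term is absent for $j=n$. If $p_j>0$, then $z_j<3$, so $z_j^*-z_j\ge b/(2\sqrt n)+(-z_j)_+$. Therefore
$$\langle\nabla C(z),z-z^*\rangle\ge\frac{b}{2\sqrt n}\|p\|_1+\sum_j\Xi(-z_j).\tag{8}$$
Together with $Q'(t)(t-b)\ge0$, this proves the first claim. We now distinguish two cases.

- *Case 1: some $z_j<2$.* The first such index has $p_j\ge\Psi(-z_j)+\Phi'(z_j)\ge1/6$.
- *Case 2: all $z_j\ge2$.* Concavity gives $1-\Phi(z_j)\le\Phi'(z_j)$, so $C(z)\le\|p\|_1$.

(a) The hypotheses give $\kappa(n+\lambda b^2/2)\le b/(12\sqrt n)$.

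In Case 1, the right side of (8) is thus at least $\kappa(C(z)+\lambda b^2/2)$. This suffices if $z_n\le b$, by (7). If $z_n>b$, add the first inequality of (6).

In Case 2, the right side of (8) is at least $C(z)$. It remains to show $\kappa Q(z_n)\le Q'(z_n)(z_n-b)$. For $z_n\ge t_0$, this follows from (6). For $2\le z_n\le t_0$, the right side is at least $(b-1)/2$, while the left side is at most $b/12$.

(b) We have $H(0)\le n+b/6\le b/3$. Since $Q'(z_n)\le0$ whenever $p_n>0$,
$$\|\nabla H(z)\|\ge\max\{\|p\|,|Q'(z_n)|\}.$$
In Case 1, the claim follows from $\|p\|\ge1/6$.

In Case 2, $C(z)\le\sqrt n\|p\|\le b\|p\|$. It remains to show $Q(z_n)\le b|Q'(z_n)|$. For $z_n\in[t_0,2b]$, this follows from (6). For any other $z_n\ge2$, we have $|Q'(z_n)|\ge1/3$ and $Q(z_n)\le b/3$. □

### D.2 The Split among Workers

The following perturbation can cancel the next undiscovered link of the chain. For $\xi\in[-2,2]^n$, define
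$$h_\xi=\sum_{j=1}^n\phi_j\Theta_j,\qquad\phi_j=\xi_j\Psi(z_{j-1})\Phi(z_j),\qquad\Theta_j=1-\Psi(S_j),\qquad S_j=\sum_{l\ge j}\Psi(z_l).$$
Let $Z_j$ be the open set $\{z:|z_l|<1\text{ for all }l\ge j\}$.

**Lemma 2.** *The quantities $|h_\xi|$, $\|\nabla h_\xi\|$ and $\|\nabla^2h_\xi\|$ are bounded by an absolute constant. On $Z_j$, the function $H$ depends only on $z_1,\dots,z_j$. If $\xi_j=1$, then on $Z_j$ the function $H+h_\xi$ depends only on $z_1,\dots,z_{j-1}$.*

*Proof.* Fix $z$. Terms with $S_j>2$ vanish near $z$. The remaining indices form an interval $J=\{j_0,\dots,n\}$, and
$$\sum_{j\in J}\Psi(z_{j-1})\le1+S_{j_0}\le3.$$
Using $\Psi'^2\le c\Psi$, we obtain $\sum_J|\phi_j|\le6$ and $\sum_J\|\nabla\phi_j\|^2\le c$.

For $j\in J$, we have $\|\nabla S_j\|^2\le cS_j\le c$, and $\nabla^2S_j$ is diagonal and bounded. Hence $\Theta_j$, $\nabla\Theta_j$ and $\nabla^2\Theta_j$ are bounded in norm. This bounds the sums over $J$ of $\phi_j\Theta_j$, $\phi_j\nabla\Theta_j$ and $\phi_j\nabla^2\Theta_j$.

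Each $\phi_j$ involves only coordinates $j-1$ and $j$. Therefore $\|\sum_J\Theta_j\nabla\phi_j\|^2\le2\sum_J\|\nabla\phi_j\|^2\le c$, and $\sum_J\Theta_j\nabla^2\phi_j$ is tridiagonal with bounded entries.

Only the cross terms of the Hessian remain. For unit vectors $q,q'$, with $q_0=0$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_J\langle\nabla\phi_j,q\rangle\langle\nabla\Theta_j,q'\rangle\Big|\le c\sum_J\|\nabla\phi_j\|\sqrt{q_{j-1}^2+q_j^2}\le c.$$

On $Z_j$, we have $\Psi(z_l)=\Xi(-z_l)=0$ for $l\ge j$, and $Q(z_n)=Q(0)$. Thus $z_j,\dots,z_n$ enter $H$ only through $-\Psi(z_{j-1})\Phi(z_j)$. They enter $h_\xi$ only through $\xi_j\Psi(z_{j-1})\Phi(z_j)$. These two terms cancel when $\xi_j=1$. □

We use two kinds of instances.

- In the *identical instance*, $n=T+1$ and every party has $\xi=0$.
- In the *split instance*, $n=K+1$ and the workers form two groups with total weights $W_1,W_2\in[1/3,2/3]$. Group 1 has $\xi_j=1$ for odd $j$ and $\xi_j=-W_2/W_1$ for even $j$. Group 2 has $\xi_j=-W_1/W_2$ for odd $j$ and $\xi_j=1$ for even $j$. The aggregator uses the vector of group 1.

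Such groups exist. Take one worker of weight at least $1/3$ if there is one, and otherwise add workers until their total weight first reaches $1/3$. In both instances, the weighted average of the workers' vectors $\xi$ is zero.

### D.3 Rotation and Scaling

Let $U\in\mathbb R^{d\times n}$ have orthonormal columns $u_1,\dots,u_n$. For $w\in\mathbb R^d$, write $\nu=\|w\|$ and define
$$\chi(\nu)=1-\Psi\Big(\frac{\nu}{8b}\Big),\qquad\Lambda(\nu)=4Ab^2\,\Xi\Big(\frac{\nu}{4b}\Big),$$
where $A$ is a large absolute constant. A party $i$ with vector $\xi$ receives the normalized loss
$$\hat F_i(w)=\chi(\nu)\,(H+h_\xi)(U^\top w)+\Lambda(\nu).$$
The global loss is $\hat F(w)=\chi(\nu)H(U^\top w)+\Lambda(\nu)$. It has minimum zero at $w^*=Uz^*$.

**Lemma 3.** *For suitable absolute constants $A$ and $c_0$, each $\hat F_i$ is $c_0$-smooth and $c_0b$-Lipschitz, $\|\nabla\hat F_i-\nabla\hat F\|\le c_0$, and $\Lambda(8b)\ge b^2$. Moreover:*

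*(a) Under the hypotheses of Lemma 1(a), $\hat F$ is $\kappa$-quasar-convex about $w^*$.*

*(b) Under those of Lemma 1(b), $\hat F(w)\le20b\|\nabla\hat F(w)\|$ whenever $\hat F(w)\le\hat F(0)$.*

*Proof.* As a function of $w$, the cutoff $\chi$ has gradient at most $c/b$ and Hessian at most $c/b^2$. It equals 1 for $\nu\le8b$ and 0 for $\nu\ge16b$. On $\nu\le16b$, we have $H\le cb^2$. Thus $\chi H$ is at most $cb^2$, $cb$-Lipschitz and $c$-smooth.

By Lemma 2, $\chi h_\xi$ is $c$-Lipschitz and $c$-smooth. The function $\Lambda(\|w\|)$ is convex, $Ab$-Lipschitz and $cA$-smooth, and it vanishes for $\nu\le4b$. Also $\Lambda(8b)=4A\Xi(2)b^2\ge b^2$ for large $A$. This proves the first statements.

(a) For $\nu\le8b$, combine Lemma 1(a) with the convexity of $\Lambda(\|w\|)$, which vanishes at $w^*$. For $\nu\ge8b$,
$$\langle\nabla\Lambda,w-w^*\rangle-\kappa\Lambda\ge Ab(\nu-2b)-Ab(\nu-4b)=2Ab^2.$$
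The same expression for $\chi H$ is at least $-cb^2$, with $c$ independent of $A$. It suffices to take $2A\ge c$.

(b) Here $\hat F(w)\le b/3$, so $\nu<8b$ and $\chi=1$. If $\nu\le4b$, apply Lemma 1(b). Otherwise, the first claim of Lemma 1 gives
$$\Lambda'(\nu)(\nu-2b)\le\langle\nabla\hat F,w-w^*\rangle\le\|\nabla\hat F\|(\nu+2b).$$
Hence $\Lambda'\le3\|\nabla\hat F\|$ and $\|\nabla H\|\le4\|\nabla\hat F\|$. Since $\Lambda\le4b\Lambda'$ in this region, Lemma 1(b) gives $\hat F\le(8b+12b)\|\nabla\hat F\|$. □

Finally, set
$$\ell=\frac{B}{20b},\qquad F_i(x)=\frac{\beta\ell^2}{c_0}\hat F_i(x/\ell).$$
These losses are $\beta$-smooth and $\beta B$-Lipschitz, and $x^*=\ell w^*$ has norm at most $B$. Every diversity is zero in the identical instance and at most $\beta B/b$ in the split instance. Parts (a) and (b) of Lemma 3 give Assumptions 4 and 5, respectively.

### D.4 No Algorithm Reaches the Last Coordinate

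**Lemma 4.** *Let $d\ge n+512\,b^2n((N+1)T+1)$. For either instance and any randomized algorithm, some $U$ gives*
$$\mathbb E\,G(\hat x)\ge\frac{\lambda\beta B^2}{9600\,c_0}.$$
*For pFedMo, this holds for every $U$ and all scores.*

*Proof.* Draw $U$ uniformly, independently of the seed, and work with $w=x/\ell$. We assign each query a *level* and a *truncated loss*.

- In the identical instance, a query at local iteration $t\in\{1,\dots,T\}$ has level $j=t$. Its truncated loss replaces $z_l=\langle u_l,w\rangle$ by zero for $l>j$.
- In the split instance, a party's queries in round $k$ have the level $j\in\{k,k+1\}$ for which its $\xi_j=1$. The truncated loss replaces $z_l$ by zero for $l\ge j$.

The radial functions $\chi$ and $\Lambda$ are left unchanged. The output has level $n$.

Consider the simulated execution in which each query is answered by its truncated loss. We claim that a point of level $j$ depends only on the seed and $u_1,\dots,u_{j-1}$. This follows by induction. In the identical instance, the point uses only answers of lower levels. In the split instance, answers from rounds before $k$ depend only on $u_1,\dots,u_{k-1}$, and the party's own answers in round $k$ depend only on $u_1,\dots,u_{j-1}$.

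Given the seed and $u_1,\dots,u_{j-1}$, each $u_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. For a point $w$ of level $j$, Chebyshev's inequality therefore gives
$$\Pr\big(\|w\|\le16b,\ |\langle u_l,w\rangle|\ge1\big)\le\frac{256b^2}{d-n}.$$
There are at most $(N+1)T+1$ points. By a union bound, with probability at least $1/2$, every point of level $j$ satisfies $\|w\|>16b$ or $U^\top w\in Z_j$.

On this event, Lemma 2 and the cutoff show that the true and truncated losses agree near every query. Hence the true and simulated executions coincide.

If the output satisfies $\|w\|\le8b$, then $|z_n|<1$ and $\hat F(w)\ge Q(0)$. Otherwise $\hat F(w)\ge\Lambda(8b)\ge b^2\ge Q(0)$. By (7) and the scaling, $G(\hat x)\ge\lambda\beta B^2/(4800c_0)$ on this event. Averaging over $U$ proves the first claim.

In pFedMo, every query and the output are linear combinations of previously available gradients, whatever the scores are. The same induction places each point of level $j$ in $\operatorname{span}(u_1,\dots,u_{j-1})$. The event above then holds surely. □

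## Appendix E: Proof of Theorem 4

If $\delta>0$, use the split instance with
$$b=\max\{6\sqrt n,\ 24\kappa n^{3/2},\ \beta B/\delta\},\qquad\lambda=\min\Big\{1,\frac1{12\kappa b\sqrt n}\Big\}.$$
By Appendix D, Assumptions 1–4 hold. Since $1/(\kappa n)\ge\min\{1,(\kappa n)^{-2}\}$,
$$\lambda\beta B^2\ge\frac1{288}\min\Big\{\beta B^2,\ \frac{\beta B^2}{\kappa^2n^2},\ \frac{\delta B}{\kappa\sqrt n}\Big\},\qquad n=K+1\le2K.$$

For any $\delta\ge0$, we may instead use the identical instance, omitting $\beta B/\delta$ from the definition of $b$. This gives
$$\lambda\beta B^2\ge\frac1{288}\min\Big\{\beta B^2,\ \frac{\beta B^2}{\kappa^2n^2}\Big\},\qquad n=T+1\le2T.$$

The larger of these two bounds is at least an absolute constant times $\mathcal R(\delta)$. Lemma 4 completes the proof. □

## Appendix F: Proof of Theorem 5

*Upper bound.* Let $a$ be a party with $\delta_a=\delta$. For at most $T$ steps, it computes $g=\nabla F_a(x)$, stops if $\|g\|\le4\delta$, and otherwise moves to $x^+=x-g/\beta$. Each move satisfies $\|\nabla F(x)\|\le\frac54\|g\|$ and
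$$G(x)-G(x^+)\ge\frac{\|g\|^2/2-\delta\|g\|}{\beta}\ge\frac{\|g\|^2}{4\beta}\ge\frac{\|\nabla F(x)\|^2}{7\beta}.$$
The iterates therefore stay in the initial sublevel set, where Assumption 5 applies. Each move decreases $G$ by at least $G^2/(7\beta B^2)$, so it increases $1/G$ by at least $1/(7\beta B^2)$.

After $T$ moves, $G\le7\beta B^2/T$. If the party stops earlier, then $G\le B\|\nabla F\|\le5\delta B$.

Alternatively, take one step with the exact gradient $\nabla F$ in each round. The same argument gives $G\le7\beta B^2/K$. The method with the smaller guarantee achieves $7\mathcal R'$.

*Lower bound.* Take $\lambda=1/(3b)$, so that Assumptions 1–3 and 5 hold for each of the following choices.

- The identical instance with $b=6n$ has $\lambda\beta B^2\ge\beta B^2/(36T)$.
- For $\delta>0$, the split instance with $b=\max\{6n,\beta B/\delta\}$ has $\lambda\beta B^2\ge\frac1{36}\min\{\beta B^2/K,\delta B\}$.

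Apply Lemma 4 to the instance with the larger bound. □
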